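\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\lin}{\mathrm{lin}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Reversing the Order of the Agents Can Cost Distributed Greedy
Submodular Maximization a Factor $n^{1-o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed greedy submodular maximization, $n$ agents on a graph act in
turn, and each observes only those neighbours that acted before it. The known
bounds on the efficiency of this algorithm use the clique number, the chromatic
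number or the fractional independence number, none of which depends on the
order of the agents. We show that any pair of lower and upper bounds with this
property must be a factor $n^{1-o(1)}$ apart on some graphs. We construct an
explicit graph and an order in which the algorithm obtains an $n^{-o(1)}$
fraction of the optimum for every normalized monotone submodular objective. In
the opposite order, there is an instance on which it obtains only an
$n^{-1+o(1)}$ fraction. The exponent is the best possible. For objectives given
by dimensions of sums of subspaces, reversal changes the worst-case efficiency
by at most a factor of two, but other changes of order can cost a factor
$\Omega(n^{1/4})$.
\end{abstract}

\section{Introduction}

Many coordination tasks, such as placing sensors or assigning robots to regions,
ask each member of a team to pick one action so that a common objective with
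diminishing returns is large. The sequential greedy algorithm suits these tasks
because it needs only one pass through the team. When every agent knows all
earlier choices, it obtains half of the optimum for any normalized monotone
submodular objective~\cite{FNW}.

Gharesifard and Smith~\cite{GS} studied this algorithm when the available
information is restricted by a directed acyclic graph (DAG). They bounded its
worst-case efficiency from below using the clique number and from above using
the chromatic number. Grimsman, Ali, Hespanha and Marden~\cite{GAHM} improved
the lower bound using the fractional independence number. They also stated a
nearly matching upper bound, which does not hold in general
(Remark~\ref{rem:conflict}). Downie, Gharesifard and Smith~\cite{DGS} compute
worst-case objectives by linear programming, and~\cite{survey} is a recent
survey.

All three graph parameters ignore the directions of the edges. A designer who is
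handed a network of two-way links gets the same bounds from them whichever order
the agents are given. This paper asks how accurate such bounds can ever be.

Konda, Grimsman and Marden~\cite{KGM} also study the order of the agents. In
their model choices are relayed over several hops, so the order affects the
communication time while the guarantee stays at $1/2$. Closer to our question is
work in information theory, where the constraints that we use appear in the
polymatroid bound for index coding~\cite{ABKSW,BKL}. Linear network codes are
known to survive reversal of all edges; see~\cite{Riis}. Baber, Christofides,
Dang, Riis and Vaughan~\cite[Theorem~6.9]{Baber} found a ten-vertex digraph for
which the polymatroid bound on the guessing number moves from $27/4$ to $34/5$
under reversal. That is the closest earlier example we know of. It concerns
cyclic information, and it does not give a bound for the greedy algorithm.

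\paragraph*{Statement of Contributions}
For every large $n$, we construct a DAG on $n$ agents whose worst-case
efficiency over all normalized monotone submodular objectives is $n^{-o(1)}$,
while that of its reverse is $n^{-1+o(1)}$. Efficiencies always lie between
$1/(n+1)$ and $1$, so the exponent cannot be improved. Both bounds of~\cite{GS}
are thus attained, up to factors $n^{o(1)}$, on one undirected graph where they
differ by a factor $n^{1-o(1)}$. No parameter of the undirected graph can close
this gap. The lower bound for the forward order is a telescoping argument. The
upper bound for the reversed order rests on a lemma for gluing submodular
functions, which takes the place of the colouring used in~\cite{GS}. We then
show which features of the example are needed. A gap this large requires two
orders that are opposite on $n^{1-o(1)}$ agents, and it cannot occur for
coverage objectives or for dimensions of sums of subspaces. For the latter class
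we give a second example, with a gap of order $n^{1/4}$ between two orders.

\section{Preliminaries}

A \emph{polymatroid} on a finite set $V$ is a function
$g:2^V\to\mathbb{R}_{\geq0}$ that is normalized, monotone and submodular. Its
\emph{rank} is $g(V)$. We write $g(A\mid B)=g(A\cup B)-g(B)$ and omit braces
around singletons. The quantity $g(A\mid B)$ is nonincreasing in $B$. For fixed
$B$ it is a polymatroid in $A$, and in particular it is subadditive in $A$. We
often use the chain rule
\begin{equation}\label{eq:chain}
\sum_{i=1}^t g(A_i\mid B\cup A_1\cup\dots\cup A_{i-1})
 =g(A_1\cup\dots\cup A_t\mid B)
\end{equation}
and its consequence
\begin{equation}\label{eq:insert}
g(A\mid B)\leq g(A\mid B\cup U)+g(U\mid B).
\end{equation}

For a prime $p$, we identify the field $\F=\F_p$ with $\{0,\dots,p-1\}$ and
order it as a set of integers. Strings over $\F$ of equal length are compared in
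the strict lexicographic order $\prec$. The prefix $(z_1,\dots,z_{\ell-1})$ of a
string $z$ is denoted $z_{<\ell}$. To a string $z$ of length $t$ we attach the
polynomial
\[
P_z(T)=z_1+z_2T+\dots+z_tT^{t-1},
\]
which is zero for the empty string. The polynomials of two distinct strings of
length $t$ agree at fewer than $t$ points of $\F$.

\section{Problem Statement}

\subsection{Efficiency and the Order of the Agents}

We use the model of~\cite{GS}. Let $\G$ be a DAG on a set $V$ of $n$ agents, and
let $\Nn(v)$ be the set of in-neighbours of $v$. An \emph{instance} consists of
disjoint finite nonempty strategy sets $X_v$ and a polymatroid $f$ on their
union. The aim is to choose one $s_v\in X_v$ for each agent so as to maximize
$f(\{s_v:v\in V\})$. A choice is a \emph{greedy outcome} if, for every $v$,
\[
s_v\in\operatorname*{argmax}_{s\in X_v}f\big(s\mid\{s_u:u\in\Nn(v)\}\big).
\]
The \emph{efficiency} $\gamma(\G)$ is the infimum of the ratio between the value
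of a greedy outcome and the optimum, over all instances with positive optimum
and all their greedy outcomes. With $\omega$ the clique number and $\chi$ the
chromatic number, the bounds of~\cite{GS} read
\begin{equation}\label{eq:GS}
\frac{1}{n-\omega(\G)+2}\leq\gamma(\G)\leq\frac{\chi(\G)}{n}.
\end{equation}

An undirected graph $H$ and an order $\pi$ of its vertices define a DAG $H_\pi$,
in which each edge points to its later endpoint. Reversing the order replaces a
DAG $\G$ by the DAG $\G^{\rev}$ with all edges reversed.

\begin{problem}[Dependence on the order]
How large can $\gamma(H_\pi)/\gamma(H_{\pi'})$ be for two orders of the same
graph $H$ on $n$ agents?
\end{problem}

By~\eqref{eq:GS} the ratio is at most $n+1$. Our main result nearly attains
this.

\begin{theorem}\label{thm:main}
Let $p$ be a prime, let $d\geq2$ and $m\geq1$ be integers, and let
$1\leq n\leq p^{dm}$. There is a DAG $\G$ on $n$ agents with
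\[
\gamma(\G)\geq\frac{1}{(2dp^3)^m}
\qquad\text{and}\qquad
\gamma(\G^{\rev})\leq\frac{p^{2d}(d^6m)^{dm}}{n}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item For every sufficiently large $n$, there is a DAG $\G$ on $n$ agents with
$\gamma(\G)\geq1/R$ and $\gamma(\G^{\rev})\leq R/n$, where
\[
R=\exp\Big(O\big((\log n)^{2/3}(\log\log n)^{1/3}\big)\Big)=n^{o(1)}.
\]
\item For every $\varepsilon>0$ there is a constant $C$ such that, for every
sufficiently large $n$, some DAG $\G$ on $n$ agents has
$\gamma(\G)\geq(\log n)^{-C}$ and $\gamma(\G^{\rev})\leq n^{-1+\varepsilon}$.
\end{enumerate}
\end{corollary}

Both statements are proved in Section~\ref{sec:proof}.

\subsection{From Instances to Polymatroids}

Define
\[
\sigma(\G)=\sup_g\ \frac{1}{g(V)}\sum_{v\in V}g(v\mid\Nn(v)),
\]
where $g$ ranges over the polymatroids on $V$ of positive rank. The next lemma
combines the usual analysis of the greedy algorithm~\cite{FNW,GAHM} with the
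two-strategy instances of~\cite{GS,GAHM}.

\begin{lemma}\label{lem:sigma}
Every DAG satisfies $\sigma(\G)\leq1/\gamma(\G)\leq\sigma(\G)+1$.
\end{lemma}

\begin{IEEEproof}
Let $S=\{s_v:v\in V\}$ be a greedy outcome and $O=\{o_v:v\in V\}$ an optimal
choice. Put $g(A)=f(\{s_v:v\in A\})$. Diminishing returns and the greedy rule
give
\[
f(O)\leq f(S)+\sum_v f\big(o_v\mid\{s_u:u\in\Nn(v)\}\big)
\leq f(S)+\sum_v g(v\mid\Nn(v))\leq(1+\sigma(\G))f(S).
\]
Conversely, let $g$ be a polymatroid of positive rank, put
$\delta_v=g(v\mid\Nn(v))$, and let $0<\theta\leq1$. Take $X_v=\{s_v,o_v\}$ and
\begin{equation}\label{eq:instance}
f(A)=g(\{v:s_v\in A\})+\theta\sum_{v:\,o_v\in A}\delta_v .
\end{equation}
Choosing $s_v$ for every $v$ is a greedy outcome of value $g(V)$, while the
optimum is at least $\theta\sum_v\delta_v$. Taking $\theta=1$ proves the first
inequality.
\end{IEEEproof}

A \emph{certificate} for $\G$ is an integer-valued polymatroid $g$ on $V$ with
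$g(v\mid\Nn(v))\geq1$ for all $v$. By Lemma~\ref{lem:sigma}, a certificate of
rank $r$ shows that $\gamma(\G)\leq r/n$. For example, the number of colours
that a proper colouring uses on a set is a certificate, and this gives the upper
bound in~\eqref{eq:GS}. Bounds obtained from certificates do not depend on
tie-breaking, since for $\theta<1$ the instance~\eqref{eq:instance} then has a
unique greedy outcome.

\begin{remark}[Induced subgraphs]\label{rem:induced}
Let $\emptyset\neq U\subseteq V$. A polymatroid $g$ on $U$ extends to $V$ by
$A\mapsto g(A\cap U)$, so $\sigma(\G[U])\leq\sigma(\G)$. For a polymatroid $g$
on $V$ we have $g(v\mid\Nn(v))\leq g(v\mid\Nn(v)\cap U)$. Hence a certificate
for $\G$ restricts to one for $\G[U]$, and
$\sigma(\G)\leq\sum_i\sigma(\G[U_i])$ for any partition of $V$ into sets $U_i$.
\end{remark}

\section{The forward order: lower bound}

\subsection{The Information Graphs}

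Fix a prime $p$ and an integer $d\geq2$, and let $K=\F^d$. We define DAGs
$\G_0,\G_1,\dots$, where the agents of $\G_e$ are the elements of $K^e$, viewed
as strings of length $de$. The graph $\G_0$ has a single agent.

For $e\geq1$, write an agent as $(x,z)$ with $x\in K$ and $z\in K^{e-1}$. Each
\emph{cell} $V_x=\{x\}\times K^{e-1}$ carries a copy of $\G_{e-1}$. The
\emph{audience} $\Gamma(x,z)$ is the set of all $y\in K$ such that, for some
$\ell\in\{1,\dots,d\}$,
\begin{equation}\label{eq:audience}
x_{<\ell}\prec y_{<\ell},\qquad x_\ell<y_\ell,\qquad
P_{x_{<\ell}}(a)=P_{y_{<\ell}}(a)\ \text{ at }\ a=P_z(y_\ell).
\end{equation}
For each $y\in\Gamma(x,z)$, we add an edge from $(x,z)$ to every agent of $V_y$.
There are no other edges. Since~\eqref{eq:audience} implies $x\prec y$, all
edges point forward in the lexicographic order, and $\G_e$ is acyclic.

In $\G_e$, all agents of a cell observe the same agents outside it. In
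$\G_e^{\rev}$, each agent observes the cells of its own audience, and these vary
widely within a cell. This is the asymmetry that we exploit.

\subsection{A Telescoping Inequality}

Think of the cells as the leaves of a $p$-ary tree of depth $d$. If every node
observed its earlier siblings, the chain rule would bound the sum of the
marginal values of the cells by the rank. In $\G_e$, the earlier siblings are
cut into $p$ pieces, and in place of each piece the node observes corresponding
pieces from earlier parts of the tree. The errors caused by this substitution
telescope.

\begin{lemma}\label{lem:telescope}
Let $e\geq1$, let $g$ be a polymatroid on $V=K^e$, and put
$I_y=\{u\in V:y\in\Gamma(u)\}$ for $y\in K$. Then
\[
\sum_{y\in K}g(V_y\mid I_y)\leq(1+dp^3)\,g(V).
\]
\end{lemma}

\begin{IEEEproof}
For a string $w$ of length at most $d$, let $V_w$ be the union of the cells
whose index starts with $w$. For $1\leq\ell\leq d$, $w\in\F^{\ell-1}$ and
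$j,a\in\F$, define
\begin{align*}
U(w,j,a)&=\{(x,z)\in V:\ x_{<\ell}=w,\ x_\ell<j,\ P_z(j)=a\},\\
B(w,j,a)&=\bigcup\big\{U(w',j,a):\ w'\in\F^{\ell-1},\ w'\prec w,\
P_{w'}(a)=P_w(a)\big\}.
\end{align*}
Set $I_w=\emptyset$ for the empty string, and recursively
$I_{wj}=I_w\cup\bigcup_aB(w,j,a)$. By~\eqref{eq:audience}, this agrees with the
definition of $I_y$ for strings of length $d$. Put
\[
\Phi_\ell=\sum_{w\in\F^\ell}g(V_w\mid I_w).
\]
Since $\Phi_0=g(V)$, it suffices to show that
$\Phi_\ell\leq\Phi_{\ell-1}+p^3g(V)$ for $1\leq\ell\leq d$.

For $w\in\F^{\ell-1}$ and $j\in\F$ we have
$\bigcup_aU(w,j,a)=\bigcup_{i<j}V_{wi}$. Apply~\eqref{eq:insert} with this set
as $U$. Subadditivity and diminishing returns then give
\[
g(V_{wj}\mid I_{wj})\leq
g\Big(V_{wj}\ \Big|\ I_w\cup\bigcup_{i<j}V_{wi}\Big)
+\sum_{a\in\F}g\big(U(w,j,a)\mid B(w,j,a)\big).
\]
Sum over $w$ and $j$. By~\eqref{eq:chain}, the first terms on the right add up
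to $\Phi_{\ell-1}$. Group the remaining terms by the triple
$(j,a,P_w(a))\in\F^3$, and list each group in increasing order of $w$. Within a
group, $B(w,j,a)$ is exactly the union of the preceding sets $U(w',j,a)$.
By~\eqref{eq:chain} again, each of the at most $p^3$ groups contributes at most
$g(V)$.
\end{IEEEproof}

\begin{theorem}\label{thm:forward}
For every $e\geq0$, we have $\sigma(\G_e)\leq(1+dp^3)^e$.
\end{theorem}

\begin{IEEEproof}
Clearly $\sigma(\G_0)=1$. Let $e\geq1$ and let $g$ be a polymatroid on $K^e$.
An agent $v\in V_y$ observes $I_y$ together with its in-neighbours in the copy
of $\G_{e-1}$ on $V_y$. Applying the definition of $\sigma(\G_{e-1})$ to the
polymatroid $g(\,\cdot\mid I_y)$ on $V_y$ yields
\[
\sum_{v\in V_y}g(v\mid\Nn(v))\leq\sigma(\G_{e-1})\,g(V_y\mid I_y).
\]
Summing over $y$ and using Lemma~\ref{lem:telescope} gives
$\sigma(\G_e)\leq(1+dp^3)\,\sigma(\G_{e-1})$.
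\end{IEEEproof}

\section{The reversed order: upper bound}

We now construct a certificate of small rank for $\G_m^{\rev}$. A colouring
cannot serve, because it would be a certificate for $\G_m$ as well.

\subsection{Gluing Certificates}

The next lemma combines certificates for the cells. Information shared by many
agents of a cell is handled by a matroid on the cells, whose rank multiplies the
rank of the certificate. Information shared by at most $q$ agents costs only a
factor $q$ and an additive term. The proof uses the familiar device of
minimizing over an auxiliary set~\cite{Lovasz}. The idea of uncrossing only over
a restricted range is in the spirit of the matroid construction of Balcan and
Harvey~\cite{BH}.

\begin{lemma}\label{lem:glue}
Let the agent set $V$ of a DAG be partitioned into $k\geq3$ cells $V_x$,
$x\in K$. Suppose that each $v\in V_x$ has
\[
\Nn(v)=\Nn_0(v)\cup\bigcup_{y\in\Gamma(v)}V_y,\qquad
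\Nn_0(v)\subseteq V_x,\quad\Gamma(v)\subseteq K\setminus\{x\}.
\]
Let $q$ and $r$ be positive integers and let $\mu$ be the rank function of a
matroid on $K$. Assume the following for every $x\in K$.
\begin{enumerate}
\item The DAG induced on $V_x$ has a certificate $g_x$ of rank at most $r$.
\item If $Y\subseteq\Gamma(v)$ for more than $q$ agents $v\in V_x$, then
$\mu(x\mid Y)=1$.
\end{enumerate}
Then the whole DAG has a certificate of rank at most $q\mu(K)r+4qk^2$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: notation.}
For $v\in V_x$, put
\[
C(v)=\{u\in V_x:g_x(u\mid\Nn_0(v))=0\}\cup\bigcup_{y\in\Gamma(v)}V_y .
\]
Then $\Nn(v)\subseteq C(v)$ and $v\notin C(v)$. By subadditivity,
$g_x(C(v)\cap V_x)=g_x(\Nn_0(v))$. As $g_x$ is integer-valued, it follows that
\begin{equation}\label{eq:closed}
g_x(u\mid C(v)\cap V_x)\geq1\qquad\text{for all }u\in V_x\setminus C(v).
\end{equation}
For $S\subseteq V$, let $Y(S)=\{x\in K:S\cap V_x\neq\emptyset\}$. Let $L(S)$ be
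the set of those $x\in Y(S)$ for which at most $q$ agents $v\in V_x$ satisfy
$Y(S)\setminus\{x\}\subseteq\Gamma(v)$. By~(ii),
\begin{equation}\label{eq:coloop}
\mu(x\mid Y(S)\setminus\{x\})=1\qquad\text{for all }x\in Y(S)\setminus L(S).
\end{equation}
For $x\in K$, define
\[
A_x(S)=q\,g_x(S\cap V_x)+q\,|Y(S)|,\qquad
\nu_x(S)=\min\big\{2q,\ |\{v\in V_x:S\subseteq C(v)\}|\big\}.
\]
The function $A_x$ is a polymatroid and $\nu_x$ is nonincreasing. For
$v\in V_x$, the inclusion $S\subseteq C(v)$ implies
$Y(S)\setminus\{x\}\subseteq\Gamma(v)$. So if $x\in L(S)$, the count in the
definition of $\nu_x(S)$ is at most $q$.

We claim that
\begin{equation}\label{eq:dominate}
\nu_x(S)-\nu_x(S')\leq A_x(S')-A_x(S)
\qquad\text{whenever }x\in L(S)\text{ and }S\subseteq S'.
\end{equation}
The right side is nonnegative and the left side is at most $q$. If the left side
is positive, there are $v\in V_x$ with $S\subseteq C(v)$ and
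$u\in S'\setminus C(v)$. When $u\in V_x$, inequality~\eqref{eq:closed} gives
$g_x(u\mid S\cap V_x)\geq1$. Otherwise the cell of $u$ is disjoint from $C(v)$,
and hence from $S$, so $|Y(S')|>|Y(S)|$. In both cases the right side is at
least $q$, which proves the claim.

\emph{Step 2: the function.}
Put $\lambda=q(k+2)+1$ and $\Lambda=qr+\lambda$. For $S\subseteq V$ and
$Z\subseteq K$, define
\begin{align*}
c(S,Z)&=\Lambda\mu(Z)+\sum_{x\in K\setminus Z}A_x(S)-\sum_{x\in Z}\nu_x(S),\\
F(S)&=\lambda|Y(S)|+\min_{Z\subseteq L(S)}c(S,Z).
\end{align*}
The function $F$ is integer-valued and $F(\emptyset)=0$. We will show that it is
the required certificate.

\emph{Step 3: sets $Z$ outside the range of the minimum.}
For every $S\subseteq V$ and every $Z\subseteq K$,
\begin{equation}\label{eq:drop}
F(S)\leq\lambda|Y(S)\cup Z|+c(S,Z)-|Z\setminus L(S)|.
\end{equation}
To see this, split $Z$ into
\[
Z_0=Z\cap L(S),\qquad Z_1=Z\setminus Y(S),\qquad
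Z_2=(Z\cap Y(S))\setminus L(S).
\]
Add the elements of $Z_2$ to $Z_0$ one at a time. By~\eqref{eq:coloop}, each
raises $\mu$ by one, so $\mu(Z)\geq\mu(Z_0)+|Z_2|$. The sum $A_x(S)+\nu_x(S)$ is
at most $qk+2q=\lambda-1$ for $x\in Z_1$, and at most $qr+qk+2q=\Lambda-1$ for
$x\in Z_2$. Therefore
\[
c(S,Z_0)-c(S,Z)\leq-\Lambda|Z_2|+(\lambda-1)|Z_1|+(\Lambda-1)|Z_2|
=\lambda|Z_1|-|Z_1|-|Z_2|.
\]
Since $F(S)\leq\lambda|Y(S)|+c(S,Z_0)$, inequality~\eqref{eq:drop} follows.

\emph{Step 4: submodularity.}
Let $Z\subseteq L(S)$ and $Z'\subseteq L(S')$ attain the minima for $S$ and
$S'$. We first show that
\begin{equation}\label{eq:uncross}
c(S\cup S',Z\cup Z')+c(S\cap S',Z\cap Z')\leq c(S,Z)+c(S',Z').
\end{equation}
The terms involving $\mu$ satisfy this inequality by submodularity. We compare
the other terms for one $x$ at a time.
\begin{itemize}
\item If $x\notin Z\cup Z'$, we use the submodularity of $A_x$.
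\item If $x\in Z\cap Z'$, we need
$\nu_x(S)+\nu_x(S')\leq\nu_x(S\cup S')+\nu_x(S\cap S')$. The left side is at
most $2q$, so this holds if either term on the right equals $2q$. Otherwise all
four terms are the actual counts, and the inequality holds because the indicator
of $S\subseteq C(v)$ is supermodular in $S$ for each $v$.
\item If $x\in Z\setminus Z'$, then~\eqref{eq:dominate} and the submodularity of
$A_x$ give the required inequality
\[
\nu_x(S)-\nu_x(S\cup S')\leq A_x(S\cup S')-A_x(S)\leq A_x(S')-A_x(S\cap S').
\]
The case $x\in Z'\setminus Z$ is symmetric.
\end{itemize}
This proves~\eqref{eq:uncross}. Next, both $Y(S\cup S')$ and $Z\cup Z'$ lie in
$Y(S)\cup Y(S')$, and both $Y(S\cap S')$ and $Z\cap Z'$ lie in
$Y(S)\cap Y(S')$. So~\eqref{eq:drop} gives
\begin{align*}
F(S\cup S')&\leq\lambda|Y(S)\cup Y(S')|+c(S\cup S',Z\cup Z'),\\
F(S\cap S')&\leq\lambda|Y(S)\cap Y(S')|+c(S\cap S',Z\cap Z').
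\end{align*}
Adding these and using~\eqref{eq:uncross}, we obtain
$F(S\cup S')+F(S\cap S')\leq F(S)+F(S')$.

\emph{Step 5: monotonicity and marginal values.}
Let $S\subseteq S'$, and let $Z'$ attain the minimum for $S'$. Then
$Y(S)\cup Z'\subseteq Y(S')$, so~\eqref{eq:drop} gives
\begin{equation}\label{eq:increment}
F(S')-F(S)\geq\sum_{x\in K\setminus Z'}\big(A_x(S')-A_x(S)\big)
+\sum_{x\in Z'}\big(\nu_x(S)-\nu_x(S')\big)+|Z'\setminus L(S)|.
\end{equation}
Every term on the right is nonnegative, so $F$ is monotone.

Now let $v\in V_x$, $S=\Nn(v)$ and $S'=S\cup\{v\}$. If $x\notin Z'$, then
$A_x(S')-A_x(S)\geq q$ by~(i). If $x\in Z'\cap L(S)$, then $\nu_x(S)$ and
$\nu_x(S')$ are actual counts, and $v$ is counted in the first but not in the
second. If $x\in Z'\setminus L(S)$, the last term of~\eqref{eq:increment} is
positive. In all three cases $F(v\mid\Nn(v))\geq1$.

\emph{Step 6: the rank.}
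Apply~\eqref{eq:drop} with $S=V$ and $Z=K$. Since $\mu(K)\leq k$ and
$\lambda\leq2qk$, we get
\[
F(V)\leq\lambda k+(qr+\lambda)\mu(K)\leq q\mu(K)r+4qk^2 ,
\]
as required.
\end{IEEEproof}

\subsection{A Matroid on the Cells}

We return to $K=\F^d$ and the audiences~\eqref{eq:audience}. Fix $m\geq1$ and
put $D=d^5m$. To each $y\in K$ attach the vector over $\F$ whose coordinates are
the monomials $y_1^{i_1}\cdots y_d^{i_d}$ with $0\leq i_1,\dots,i_d<D$. Let
$\mu(Y)$ be the dimension of the span of the vectors attached to $Y$. Then
$\mu(K)\leq D^d$. Moreover, $\mu(x\mid Y)=1$ whenever some polynomial of degree
less than $D$ in each variable vanishes on $Y$ but not at $x$.

\begin{lemma}\label{lem:matroid}
Let $1\leq e\leq m$, $x\in K$ and $Y\subseteq K$. If $Y\subseteq\Gamma(v)$ for
at least $d^2$ agents $v$ in the cell $V_x$ of $\G_e$, then $\mu(x\mid Y)=1$.
\end{lemma}

\begin{IEEEproof}
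Choose a set $T$ of exactly $d^2$ strings $z$ with $Y\subseteq\Gamma(x,z)$, and
let
\[
J=\{j\in\F:\ P_z(j)=P_{z'}(j)\text{ for some distinct }z,z'\in T\}.
\]
The strings in $T$ have length less than $dm$, so $|J|\leq\binom{d^2}{2}dm<D$.

Fix $y\in Y$. Call a pair $(\ell,a)$ \emph{admissible} if
$x_{<\ell}\prec y_{<\ell}$, $x_\ell<y_\ell$ and
$P_{x_{<\ell}}(a)=P_{y_{<\ell}}(a)$. The first condition makes the two prefixes
distinct, so each $\ell$ occurs in fewer than $d$ admissible pairs. There are
thus fewer than $d^2$ admissible pairs in all. By~\eqref{eq:audience}, each
$z\in T$ yields an admissible pair of the form $(\ell,P_z(y_\ell))$. Two strings
in $T$ must yield the same pair, and for its index $\ell$ we have
$y_\ell\in J\setminus\{x_\ell\}$.

It follows that the polynomial
\[
Q(t_1,\dots,t_d)=\prod_{\ell=1}^d\ \prod_{j\in J\setminus\{x_\ell\}}(t_\ell-j)
\]
vanishes on $Y$. It does not vanish at $x$, and its degree in each variable is
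less than $D$.
\end{IEEEproof}

\begin{theorem}\label{thm:reverse}
The DAG $\G_m^{\rev}$ has a certificate of rank at most $p^{2d}(d^6m)^{dm}$.
\end{theorem}

\begin{IEEEproof}
Let $r_e$ be the least rank of a certificate for $\G_e^{\rev}$, so that $r_0=1$.
For $1\leq e\leq m$, each cell of $\G_e^{\rev}$ induces a copy of
$\G_{e-1}^{\rev}$. Outside its own cell, an agent $v$ observes exactly the cells
indexed by $\Gamma(v)$. By Lemma~\ref{lem:matroid}, we may apply
Lemma~\ref{lem:glue} with $q=d^2$ and $k=p^d\geq4$. Writing $M=d^2D^d$, we
obtain
\[
r_e\leq Mr_{e-1}+4d^2k^2 .
\]
Since $M\geq2$ and $D^d\geq16$, this gives
\[
r_m\leq M^m+8d^2k^2M^{m-1}=M^m\big(1+8k^2/D^d\big)\leq k^2M^m .
\]
Finally, $d^2\leq d^d$ implies $M\leq(d^6m)^d$.
\end{IEEEproof}

\subsection{Proof of the Main Result}\label{sec:proof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\G$ be the subgraph of $\G_m$ induced by any $n$ of its $p^{dm}$ agents. By
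Lemma~\ref{lem:sigma}, Remark~\ref{rem:induced} and Theorem~\ref{thm:forward},
\[
1/\gamma(\G)\leq1+(1+dp^3)^m\leq(2dp^3)^m .
\]
The certificate of Theorem~\ref{thm:reverse} restricts to a certificate for
$\G^{\rev}$ of no greater rank, which gives the second bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
For (i), let $d$ be the least positive integer with $d^{d^3}\geq n$. Let $m=d$,
and let $p$ be a prime between $d^d$ and $2d^d$. Then $p^{dm}\geq n$, and both
$(2dp^3)^m$ and $p^{2d}(d^6m)^{dm}$ are $\exp(O(d^2\log d))$. By the minimality
of $d$ we have $d^3\log d=O(\log n)$, and hence
\[
d^2\log d=(d^3\log d)^{2/3}(\log d)^{1/3}
=O\big((\log n)^{2/3}(\log\log n)^{1/3}\big).
\]

For (ii), let $m=\lceil10/\varepsilon\rceil$, let $p$ be a prime between
$(\log n)^m$ and $2(\log n)^m$, and let $d=\lceil\log n/(m\log p)\rceil$. Then
$n^{1/m}\leq p^d\leq p\,n^{1/m}$. For large $n$ we have $d\geq2$ and
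$dm\leq\log n$, so $(d^6m)^{dm}\leq(\log n)^{6dm}\leq p^{6d}$. Therefore
\[
p^{2d}(d^6m)^{dm}\leq p^{8d}\leq p^8n^{8/m}\leq n^\varepsilon
\]
for large $n$, while $(2dp^3)^m=(\log n)^{O(m^2)}$.
\end{IEEEproof}

\subsection{Comparison with Earlier Bounds}

\begin{corollary}\label{cor:invariant}
Let $\underline\gamma$ and $\overline\gamma$ be functions of a DAG that are
unchanged by reversal, for example functions of the underlying undirected graph.
Suppose that $\underline\gamma\leq\gamma\leq\overline\gamma$ for all DAGs. Then
the DAGs of Corollary~\ref{cor:main}(i) satisfy
\[
\underline\gamma(\G)\leq\frac{n^{o(1)}}{n-\omega(\G)+2},\qquad
\overline\gamma(\G)\geq n^{-o(1)}\,\frac{\chi(\G)}{n},\qquad
\overline\gamma(\G)\geq n^{1-o(1)}\,\underline\gamma(\G).
\]
\end{corollary}

\begin{IEEEproof}
We have $\underline\gamma(\G)=\underline\gamma(\G^{\rev})\leq R/n$ and
$\overline\gamma(\G)\geq1/R$. Now use $n-\omega(\G)+2\leq n+1$ and
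$\chi(\G)\leq n$.
\end{IEEEproof}

\begin{remark}[The fractional independence number]\label{rem:conflict}
Let $\alpha^*$ be the largest total of nonnegative vertex weights that sum to at
most one on every clique. Theorem~1 of~\cite{GAHM} states that
$1/(\alpha^*+1)\leq\gamma\leq1/\alpha^*$. This would allow $1/\gamma$ to change
by at most one when the order changes, so it is incompatible with
Corollary~\ref{cor:main}. The lower bound is correct, and it is the upper bound
that fails. Its proof (equations (18) and (19) of the arXiv version) truncates
the sum of the weights at one, and takes the marginal value of each agent $v$ to
be its weight. For an agent of positive weight, this requires the weights on
$\Nn(v)\cup\{v\}$ to sum to at most one. That set need not be a clique.
\end{remark}

\section{Other orders and restricted objectives}

The example uses two opposite orders and a specially constructed objective. In
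this section we show that neither feature is accidental.

\subsection{Orders That Are Far from Opposite}

\begin{proposition}\label{prop:orders}
Let $\pi$ and $\pi'$ be orders of a graph $H$ on $n$ agents, and let $t$ be the
size of a largest set of agents on which they are opposite. Then
$\gamma(H_{\pi'})\geq\gamma(H_\pi)/(t+1)$. In particular, with probability
$1-o(1)$ the efficiency of a uniformly random order is within a factor
$3\sqrt n+1$ of that of the best order.
\end{proposition}

\begin{IEEEproof}
We use the Erd\H{o}s--Szekeres labelling. Label each agent with the length of a
longest sequence that ends at it, increases in $\pi$ and decreases in $\pi'$.
The two orders agree on each of the $t$ label classes. By
Remark~\ref{rem:induced}, $\sigma(H_{\pi'})\leq t\,\sigma(H_\pi)$.
Lemma~\ref{lem:sigma} then gives
$1/\gamma(H_{\pi'})\leq1+t/\gamma(H_\pi)\leq(t+1)/\gamma(H_\pi)$.

For fixed $\pi$ and random $\pi'$, the probability that $t\geq s$ is at most
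$\binom ns/s!\leq(\mathrm{e}^2n/s^2)^s$. This tends to zero for
$s=\lceil3\sqrt n\rceil$.
\end{IEEEproof}

\subsection{Coverage and Linear Objectives}

\begin{remark}[Coverage objectives]\label{rem:coverage}
Over weighted coverage objectives, the efficiency of every order lies between
$1/(\alpha+1)$ and $1/\alpha$, where $\alpha$ is the independence number.
Indeed, the agents that cover a given target while none of their in-neighbours
does form an independent set. So $\sum_vg(v\mid\Nn(v))\leq\alpha\,g(V)$ for
every weighted coverage function $g$. Equality holds when there is a single
target, covered by exactly the agents of a maximum independent set. The proof of
Lemma~\ref{lem:sigma} now gives both bounds.
\end{remark}

Call a polymatroid \emph{linear} if it has the form
$A\mapsto\dim\sum_{i\in A}W_i$ for subspaces $W_i$ of a finite-dimensional real
vector space. Define $\gamma_{\lin}$ and $\sigma_{\lin}$ by restricting to
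linear polymatroids. The proofs of Lemma~\ref{lem:sigma} (with $\theta=1$) and
of Remark~\ref{rem:induced} stay within this class. The next proof uses the
transposition argument by which linear codes are reversed; see~\cite{Riis}.

\begin{proposition}\label{prop:linear}
Every DAG satisfies $\sigma_{\lin}(\G)=\sigma_{\lin}(\G^{\rev})$. Reversal
changes $\gamma_{\lin}$ by a factor of at most $2$, and any change of order
changes it by a factor of at most $2\sqrt n+1$.
\end{proposition}

\begin{IEEEproof}
Let subspaces $W_v$ with sum $W$ represent $g$, and put
$\delta_v=g(v\mid\Nn(v))$. There are linear maps
$\iota_v:\mathbb{R}^{\delta_v}\to W$ and $\phi_v:W\to\mathbb{R}^{\delta_v}$ such
that $\iota_v$ has its image in $W_v$, the map $\phi_v\iota_v$ is the identity,
and $\phi_v$ vanishes on $W_u$ for all $u\in\Nn(v)$. Let $W_v'\subseteq W^*$ be
the image of the adjoint $\phi_v^*$. The adjoint $\iota_u^*$ has rank $\delta_u$
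on $W_u'$, and it vanishes on $W_v'$ whenever $u\in\Nn(v)$. So the subspaces
$W_u'$ have marginal values at least $\delta_u$ in $\G^{\rev}$, and their sum
has dimension at most $\dim W$. Hence
$\sigma_{\lin}(\G^{\rev})\geq\sigma_{\lin}(\G)$, and equality follows by
symmetry. The factor $2$ now follows from Lemma~\ref{lem:sigma}.

Given two arbitrary orders, repeatedly remove a set of more than $\sqrt n$
agents on which they are opposite. Then split the remaining agents as in
Proposition~\ref{prop:orders}. This gives at most $2\sqrt n$ sets, on each of
which the orders agree or are opposite. So $\sigma_{\lin}$ changes by a factor
of at most $2\sqrt n$, and $\gamma_{\lin}$ by a factor of at most $2\sqrt n+1$.
\end{IEEEproof}

The order can still have a polynomial effect for linear objectives. We use a
theorem of Friesen, Hamed, Lee and Theis~\cite[Theorem~5.1]{FHLT}: for every
$r\geq1$ and $k=\binom{r+1}{2}$, there is a rational $k\times k$ matrix $M$ of
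rank $r$ with nonzero diagonal entries and $M_{ij}M_{ji}=0$ for all $i\neq j$.

\begin{proposition}\label{prop:grid}
For infinitely many $n$, there is a graph $H$ on $n$ agents with orders $\pi$
and $\pi'$ such that
\[
\gamma_{\lin}(H_\pi)\geq\gamma(H_\pi)\geq\frac{1}{3\sqrt n+1}
\qquad\text{and}\qquad
\gamma_{\lin}(H_{\pi'})\leq\frac{\sqrt2}{n^{3/4}} .
\]
\end{proposition}

\begin{IEEEproof}
Take $M$ as above and $n=k^2$. The agents are the pairs
$(i,t)\in\{1,\dots,k\}^2$. For $t<t'$, join $(i,t)$ and $(j,t')$ if $M_{ij}=0$.
Let $\pi$ sort the agents by their first coordinate and $\pi'$ by their second.
Agents that share a coordinate are not adjacent, so ties do not matter.

Write $M_{ij}=\langle\xi_i,\eta_j\rangle$ with $\xi_i,\eta_j\in\mathbb{R}^r$,
and give agent $(i,t)$ the line spanned by $\xi_i$. In $H_{\pi'}$, every line
observed by $(j,t')$ is orthogonal to $\eta_j$, while its own line is not. This
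is a linear certificate of rank $r\leq\sqrt{2k}$, which proves the second bound.

For the first bound, put
\[
U^-_{j,t}=\{(i,t):i<j,\ M_{ij}=0\},\qquad
U^+_{j,t}=\{(i,t):i<j,\ M_{ji}=0\}.
\]
Their union is $\{(i,t):i<j\}$. In $H_\pi$, the agent $v=(j,t)$ observes
$U^-_{j,s}$ for all $s<t$ and $U^+_{j,s}$ for all $s>t$. By~\eqref{eq:insert},
every polymatroid $g$ satisfies
\[
g(v\mid\Nn(v))\leq g\big(v\mid\{(i,t):i<j\}\big)
+g\Big(U^-_{j,t}\ \Big|\ \bigcup_{s<t}U^-_{j,s}\Big)
+g\Big(U^+_{j,t}\ \Big|\ \bigcup_{s>t}U^+_{j,s}\Big).
\]
For fixed $t$, the first terms sum to at most $g(V)$ by~\eqref{eq:chain}. For
fixed $j$, so do the second terms, and so do the third. Hence
$\sigma(H_\pi)\leq3k$, and Lemma~\ref{lem:sigma} completes the proof.
\end{IEEEproof}

Table~\ref{tab:summary} collects these results.

\begin{table}[h]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Objectives & An order and its reverse & Two arbitrary orders\\
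\midrule
Weighted coverage & at most $2$ & at most $2$\\
Linear & at most $2$ & between $\Omega(n^{1/4})$ and $O(n^{1/2})$\\
Normalized monotone submodular & $n^{1-o(1)}$ & $n^{1-o(1)}$\\
\bottomrule
\end{tabular}
\caption{The largest ratio between the worst-case efficiencies of two orders of
one graph with at most $n$ agents.}
\label{tab:summary}
\end{table}

\section{Conclusions and future work}

For general normalized monotone submodular objectives, an order and its reverse
can realize the two ends of the range~\eqref{eq:GS}, up to factors $n^{o(1)}$,
on a graph where these ends differ by a factor $n^{1-o(1)}$. Bounds that
determine the efficiency of every DAG within a factor $n^{1-\varepsilon}$, for a
fixed $\varepsilon>0$, must therefore use the directions of the edges. We have
not determined the true size of the $n^{o(1)}$ factors. In particular, we do not
know whether a DAG of constant efficiency can have a reverse whose efficiency
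tends to zero. The correct exponent for linear objectives, which lies between
$1/4$ and $1/2$, is also open, as is the question of whether a random order can
lose a factor close to $\sqrt n$.

\end{document}
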